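\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}

\title{An elementary approximation scheme\\for the $k$-{\sc Sink Location} problem with fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a dynamic network, edges have integral capacities and transit times, and vertices hold supplies. The $k$-{\sc Sink Location} problem asks for $k$ positions, at vertices or at integral distances along edges, to which all the supply can be evacuated as early as possible. Belmonte, Higashikawa, Katoh and Okamoto showed that on undirected networks the problem has a fully polynomial-time approximation scheme (FPTAS) for every fixed $k$. Their proof rests on the quickest transshipment algorithm of Hoppe and Tardos. We give a short proof of the same theorem that assumes nothing beyond the basic theory of static maximum flows. It has one main step: shrinking the gaps between the time labels of a cut shows that a coarser unit of time barely affects the evacuation time. This step rounds the transit times and the positions of the sinks at once.
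\end{abstract}

\section{Introduction}

Dynamic networks, introduced by Ford and Fulkerson~\cite{FF62}, model traffic that takes time to cross an edge and can enter it only at a bounded rate. They are a standard model for evacuation, and the $k$-{\sc Sink Location} problem asks where $k$ shelters should be placed so that the evacuation ends as early as possible. The problem presents two difficulties, both due to the binary encoding of the input. A sink may lie inside an undirected edge, so there can be exponentially many positions to try. Moreover, an evacuation can last exponentially many steps, so it is not obvious how to evaluate even one choice of sinks.

Belmonte, Higashikawa, Katoh and Okamoto~\cite{BHKO15} obtained an FPTAS for every fixed $k$ by treating these difficulties separately. For the first, they sample each edge, put an optimal solution in a normal form and reroute it to the sample points. For the second, they invoke the theorem of Hoppe and Tardos~\cite{HT00} that {\sc Quickest Transshipment} is solvable in polynomial time. Most of the depth of their proof lies in that theorem. Even the part that computes only the optimal time combines temporally repeated flows, minimum-cost flows, a feasibility criterion of Klinz and submodular function minimization. In this paper, we remove both difficulties with a single elementary rounding argument.

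{\em Related work.} Exact polynomial-time algorithms for sink location are known on special graphs, such as paths~\cite{HGK15} and, for one sink, trees~\cite{MUMF06} and grids with uniform capacities and transit times~\cite{HNTT23}. For general undirected graphs, we know of no proof of approximability other than that of~\cite{BHKO15}, although later algorithms can replace~\cite{HT00} in it. Schl\"oter, Skutella and Tran~\cite{SST22} gave a faster algorithm and Kamiyama~\cite{Kam26} a simpler one; both still minimize submodular functions. Sheridan and Chawla~\cite{SC24} test feasibility with a maximum flow, after a series of gadget reductions and a structural analysis of minimum cuts.

The method closest to ours is the condensed time-expanded network of Fleischer and Skutella~\cite{FS07}, and we take from them the idea of dividing transit times and multiplying capacities by a common factor. Their terminals are fixed. Their analysis, which also covers costs and several commodities, decomposes a flow into paths and averages the path flows over time. We work with cuts instead, and need neither operation. The description of a cut by one time label per vertex goes back to~\cite{FF62} and is also central to~\cite{SC24}. In particular, Lemma~\ref{lem:cut} below is not new: it is a dual form of Klinz's criterion~\cite[Theorem~5.1]{HT00}, which we prove directly.

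{\em Some definitions.} An instance consists of a {\em dynamic network} ${\cal N}=(G,c,\tau,S)$ and {\em supplies} $\sigma$. Here $G=(V,E)$ is an undirected graph with $n$ vertices and $m$ edges, an edge $e$ has {\em capacity} $c(e)\in\mathbb{N}$ and {\em transit time}, or {\em length}, $\tau(e)\in\mathbb{N}^+$, and $\sigma:V\to\mathbb{N}$ is zero outside the set $S$ of sources. An edge $uv$ has $\tau(uv)-1$ {\em inner positions}, at distances $1,\ldots,\tau(uv)-1$ from $u$. A {\em position} is a vertex or an inner position. We write $a^+=\max\{a,0\}$, and $f(A)$ for the sum of a numerical function $f$ over a set $A$.

Time is discrete, as in~\cite{HT00}; see Remark~\ref{rem:continuous} for continuous time. At each time $0,1,2,\ldots$, at most $c(e)$ units of supply may enter an edge $e$ from each end. Units move along edges at unit speed, may wait at vertices, and leave the network when they meet a sink. Forbidding simultaneous traffic in opposite directions would change nothing, since two units that cross an edge in opposite directions at overlapping times can instead wait and exchange their remaining routes.

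For a set $X$ of positions, called {\em sinks}, $OPT(X)\in\mathbb{N}\cup\{\infty\}$ is the earliest time by which all the supply can reach $X$. The $k$-{\sc Sink Location} problem is to find a set attaining $OPT=\min_{|X|\leq k}OPT(X)$. Extra sinks do no harm, so one may equally ask for exactly $k$ of them. An FPTAS takes an instance and $0<\varepsilon\leq 1$, and finds $X$ with $|X|\leq k$ and $OPT(X)\leq(1+\varepsilon)\,OPT$ in time polynomial in the input size and $1/\varepsilon$.

{\em Our contribution.} We give a self-contained proof of the main theorem of~\cite{BHKO15}:

\begin{theorem}[\cite{BHKO15}]
\label{thm:FPTAS}
For every fixed $k$, there is an FPTAS for the $k$-{\sc Sink Location} problem on undirected dynamic networks.
\end{theorem}

The algorithm follows the pattern familiar from {\sc Knapsack}~\cite{IK75}: scale the instance until its optimum is small, then solve the scaled instance exactly. Our contribution is the scaling lemma, Lemma~\ref{lem:scaling}, and its proof by shrinking gaps. The lemma holds for every set of sinks, so no property of optimal solutions has to be established.

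\section{Polynomial-time approximation scheme}

We first express $OPT(X)$ in terms of cuts, then examine the effect of scaling, and finally describe the algorithm. The proof relies on one outside result.

\begin{theorem}[\cite{FF62,EK72}]
\label{thm:maxflow}
In a directed graph with capacities in $\mathbb{N}\cup\{\infty\}$ that has an $s$--$t$ cut of finite capacity, the maximum value of an $s$--$t$ flow equals the minimum capacity of an $s$--$t$ cut, and an integral maximum flow can be found in polynomial time.
\end{theorem}

Given a set $X$ of sinks, we form a graph $G_X$ in which all sinks are vertices. Add to $G$ a vertex $z$ with no supply. Replace every edge $uv$ that has an inner sink by two edges $uz$ and $vz$ of capacity $c(uv)$. Their lengths are the distances along $uv$ from $u$ and from $v$, respectively, to the nearest inner sink. Parallel edges are kept. We denote the lengths in $G_X$ by $\tau_X$, and put $Z=(X\cap V)\cup\{z\}$. Evacuating to $X$ in $G$ is the same as evacuating to $Z$ in $G_X$.

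Let $\ell$ assign nonnegative lengths to the edges of $G_X$. An {\em $\ell$-barrier of height $h$} is a labeling $p:V\cup\{z\}\to\{0,\ldots,h\}$ that is zero on $Z$ and satisfies
\begin{equation}
\label{eq:barrier}
\sum_{uv\in E(G_X)}c(uv)\,\bigl(|p(u)-p(v)|-\ell(uv)\bigr)^+\;<\;\sigma\bigl(\{v\mid p(v)=h\}\bigr).
\end{equation}
The right-hand side must be positive, so $h$ is the largest label.

\begin{lemma}
\label{lem:cut}
For every integer $h\geq1$, we have $OPT(X)\geq h$ if and only if there is a $\tau_X$-barrier of height $h$. This can be decided in time polynomial in $h$ and the input size.
\end{lemma}

\begin{proof}
We use the time-expanded network, with time counted backwards. It has a source $s$, a target $t$, and a node $(v,i)$ for each vertex $v$ of $G_X$ and each $1\leq i\leq h$, which represents $v$ at time $h-i$. It has the following arcs, whenever both of their ends exist:
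\begin{itemize}
\item $s\to(v,h)$, of capacity $\sigma(v)$;
\item $(v,i)\to(v,i-1)$ for all $v$, and $(v,i)\to t$ for $v\in Z$, of infinite capacity;
\item $(u,i)\to(v,i-\tau_X(uv))$, of capacity $c(uv)$, for both orientations of each edge $uv$ of $G_X$.
\end{itemize}
Integral flows of value $\sigma(V)$ describe the evacuations that end by time $h-1$. By Theorem~\ref{thm:maxflow}, we have $OPT(X)\geq h$ if and only if some cut has capacity less than $\sigma(V)$, and one maximum flow computation decides this.

The cuts of finite capacity are exactly those with source side $\{s\}\cup\{(v,i)\mid i\leq p(v)\}$, where $p$ takes values in $\{0,\ldots,h\}$ and is zero on $Z$. Such a cut contains the arc $s\to(v,h)$ if and only if $p(v)<h$. It contains the arc $(u,i)\to(v,i-\tau_X(uv))$ if and only if $p(v)+\tau_X(uv)<i\leq p(u)$. Its capacity is therefore
\[
\sigma(V)-\sigma\bigl(\{v\mid p(v)=h\}\bigr)+\sum_{uv\in E(G_X)}c(uv)\,\bigl(|p(u)-p(v)|-\tau_X(uv)\bigr)^+,
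\]
which is less than $\sigma(V)$ exactly when~(\ref{eq:barrier}) holds for $\ell=\tau_X$.
\qed
\end{proof}

We now scale the instance by an integer $\Delta\geq1$. On each edge $uv$, starting from a fixed end $u$, divide the inner positions into blocks of $\Delta$ consecutive ones, the last block being possibly shorter. The network ${\cal N}_\Delta$ has the same graph and supplies as ${\cal N}$, one inner position for each block, and capacities $\Delta$ times as large:
\[
\tau_\Delta(e)=\left\lceil\frac{\tau(e)-1}{\Delta}\right\rceil+1,\qquad c_\Delta(e)=\Delta\cdot c(e).
\]
Thus ${\cal N}_1={\cal N}$. Let $\varphi$ be the map that fixes every vertex and sends the inner position at distance $d$ from $u$ to its block, which is the inner position at distance $\lceil d/\Delta\rceil$ from $u$ in ${\cal N}_\Delta$. This map is onto and preserves the order along each edge. We write $\varphi(X)$ for the image of $X$, and $OPT_\Delta(\cdot)$ and $OPT_\Delta$ for the evacuation time and the optimum in ${\cal N}_\Delta$.

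\begin{lemma}
\label{lem:scaling}
For every set $X$ of positions, $OPT(X)$ and $\Delta\cdot OPT_\Delta(\varphi(X))$ are both infinite or differ by at most $3n\Delta$.
\end{lemma}

\begin{proof}
The sets $X$ and $\varphi(X)$ give the same graph $G_X$ and the same set $Z$. Let $\ell=\tau_X$, and let $\ell'$ be $\Delta$ times the lengths that this graph receives from ${\cal N}_\Delta$ and $\varphi(X)$. All barriers below refer to the original capacities $c$. Apply Lemma~\ref{lem:cut} to ${\cal N}_\Delta$, and move the factor $\Delta$ from the capacities into the parentheses of~(\ref{eq:barrier}). We find that, for $h\geq1$, $OPT_\Delta(\varphi(X))\geq h$ if and only if there is an $\ell'$-barrier of height $\Delta h$ whose labels are multiples of $\Delta$.

Next we compare $\ell$ and $\ell'$. If a position on $uv$ is at distance $d$ from $u$ and its image is at distance $d'$, then $0\leq\Delta d'-d\leq2\Delta$. Indeed, this quantity lies in $[0,\Delta-1]$ when $d<\tau(uv)$, and in $[\Delta-1,2\Delta-2]$ when $d=\tau(uv)$. Each edge $e$ of $G_X$ represents a segment between two positions in ${\cal N}$, and the segment between their images in ${\cal N}_\Delta$. Hence
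\begin{equation}
\label{eq:lengths}
|\ell(e)-\ell'(e)|\leq2\Delta.
\end{equation}

Both evacuation times are now described by barriers, so it suffices to prove the following claim: {\em every $\ell$-barrier of height $h$ yields an $\ell'$-barrier of height at least $h-3n\Delta$ whose labels are multiples of $\Delta$, and likewise with $\ell$ and $\ell'$ exchanged.} We only use~(\ref{eq:lengths}), which is symmetric, so one argument covers both cases.

Let $p$ be an $\ell$-barrier of height $h$. Its distinct labels, which include $0$ and $h$, divide the interval $[0,h]$ into at most $n$ gaps. Shorten each gap by $2\Delta$, or to zero if it is shorter than that, and round its length down to a multiple of $\Delta$. Let $q(v)$ be the total new length of the gaps below $p(v)$. Then $q$ is zero on $Z$ and its labels are multiples of $\Delta$. Each gap loses at most $3\Delta$, so the largest label $h'$ of $q$ is at least $h-3n\Delta$.

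It remains to check~(\ref{eq:barrier}) for $q$, $\ell'$ and $h'$. The right-hand side has not decreased, since $p(v)=h$ implies $q(v)=h'$. On the left-hand side, an edge $uv$ with $q(u)=q(v)$ contributes nothing. If $q(u)\neq q(v)$, then some gap between $p(u)$ and $p(v)$ has kept a positive length, and has therefore lost at least $2\Delta$. As no gap has grown,
\[
|q(u)-q(v)|-\ell'(uv)\;\leq\;|p(u)-p(v)|-2\Delta-\ell'(uv)\;\leq\;|p(u)-p(v)|-\ell(uv).
\]
So no term on the left-hand side has increased, and $q$ is an $\ell'$-barrier.
\qed
\end{proof}

The approximation scheme doubles $\Delta$ until ${\cal N}_\Delta$ can be evacuated in $O(n/\varepsilon)$ steps. At that scale, exhaustive search takes polynomial time, while the error of Lemma~\ref{lem:scaling} is still small compared with the optimum.

\begin{proof}[of Theorem~\ref{thm:FPTAS}]
Let $L=3n+\lceil12n/\varepsilon\rceil$. For $\Delta=1,2,4,\ldots$, test whether $OPT_\Delta\leq L$. At the first success, take an optimal set $Y$ of sinks for ${\cal N}_\Delta$, and return a set $X$ consisting of one preimage under $\varphi$ of each element of $Y$.

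Each round is an exhaustive search. A sink at distance more than $L$ from both ends of its edge receives nothing by time $L$ and can be dropped. This leaves at most $n+2mL$ positions of ${\cal N}_\Delta$. For every set $Y$ of at most $k$ of them, we apply Lemma~\ref{lem:cut} with $h=1,\ldots,L+1$, which either determines $OPT_\Delta(Y)$ or shows that it exceeds $L$. For fixed $k$, this takes time polynomial in the input size, $\log\Delta$ and $1/\varepsilon$.

We next bound the number of rounds. Since $\varphi$ is onto, minimizing over $X$ in Lemma~\ref{lem:scaling} shows that $OPT$ and $OPT_\Delta$ are both infinite or satisfy
\begin{equation}
\label{eq:opt}
|OPT-\Delta\cdot OPT_\Delta|\leq3n\Delta.
\end{equation}
A finite $OPT$ is at most $U=\sigma(V)\cdot\tau(E)$, as the units can be sent one after another along simple paths. Once $\Delta\geq U$, inequality~(\ref{eq:opt}) then gives $OPT_\Delta\leq3n+1\leq L$. If the test fails for such a $\Delta$, we stop and report that $OPT=\infty$. There are thus $O(\log(U+2))$ rounds, and the running time is polynomial.

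Finally, we bound the error. If the test succeeds for $\Delta=1$, then $X$ is optimal. Otherwise it failed for $\Delta/2$, and~(\ref{eq:opt}) gives
\[
OPT\;\geq\;\frac{\Delta}{2}\,(L-3n)\;\geq\;\frac{6n\Delta}{\varepsilon}.
\]
Since $\varphi(X)=Y$, Lemma~\ref{lem:scaling} and~(\ref{eq:opt}) yield
\[
OPT(X)\;\leq\;\Delta\cdot OPT_\Delta+3n\Delta\;\leq\;OPT+6n\Delta\;\leq\;(1+\varepsilon)\,OPT,
\]
as required.
\qed
\end{proof}

The two remarks below are not needed for Theorem~\ref{thm:FPTAS}.

\begin{remark}
\label{rem:count}
The algorithm of~\cite{BHKO15} tries $O((n+m/\varepsilon)^k)$ sets of sinks. Borrowing its idea of sampling, we can match this number up to a polynomial factor whose degree does not depend on $k$. In each round, for each $h=0,\ldots,L$, search only among the vertices and the positions whose distance from an end of their edge is at most $h$ and a multiple of $\lfloor\varepsilon h\rfloor+1$. There are at most $n+2m/\varepsilon$ of these. For $h=OPT_\Delta$, each sink used by an optimal evacuation reaches such a position by moving at most $\varepsilon h$ towards the nearer end of its edge, and these moves delay no unit by more than $\varepsilon h$. Accept the best set $Y$ found in the round if $OPT_\Delta(Y)\leq(1+\varepsilon)L$. Rejection then implies $OPT_\Delta>L$, and acceptance implies $OPT_\Delta(Y)\leq(1+\varepsilon)\,OPT_\Delta$. The proof above gives the ratio $(1+\varepsilon)^2$.
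\end{remark}

\begin{remark}
\label{rem:continuous}
The theorem also holds for the evacuation time $T(X)$ in continuous time. For an integer $h\geq1$, a continuous evacuation by time $h$ exists if and only if a discrete one by time $h-1$ does, as one sees by summing or spreading the flow over unit intervals~\cite{FT98}. Hence $OPT(X)\leq T(X)\leq OPT(X)+1$. We may assume that more than $k$ vertices hold supply, so that the continuous optimum $T^*$ is at least $1$. Multiply all lengths and supplies by $M=\lceil1/\varepsilon\rceil$, which multiplies $T(X)$ by $M$. Let $P$ be the set of positions of the new network that correspond to original ones. The proof of Theorem~\ref{thm:FPTAS} is unchanged if sinks are restricted to $P$, and to $\varphi(P)$ in the scaled networks. It gives a set $X$ with $M\cdot T(X)\leq(1+\varepsilon)MT^*+1\leq(1+2\varepsilon)MT^*$.
\end{remark}

\section{Conclusion}

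We have derived the FPTAS for $k$-{\sc Sink Location} on undirected networks, for fixed $k$, from static maximum flows and one scaling lemma. Doing without an exact transshipment algorithm has a small price: the number of rounds depends on the bit length of the input, and the evacuation time of the chosen sinks is computed only within a factor $1+\varepsilon$. Two questions raised in~\cite{BHKO15} are left untouched, namely whether there is an exact polynomial-time algorithm for every fixed $k$, and whether $k$ can be removed from the exponent in the running time of the scheme.

\end{document}
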